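# Limits of efficient active and passive learning of linear separators under the Tsybakov condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Long (2013) gave label-efficient algorithms for learning homogeneous linear separators under isotropic log-concave distributions. They assume that the Bayes classifier is linear and that every *linear separator* at distance $\Delta$ from it has excess error at least $a\Delta^{1/(1-\alpha)}$. Their algorithms are not known to run in polynomial time. Polynomial-time algorithms have since been found under the usual Tsybakov condition, which imposes the same inequality on *all* classifiers.

We show that the two conditions differ computationally. For every fixed $a,\alpha\in(0,1)$, a polynomial-time learner under the first condition would solve both LPN and LWE in dimension $\ell$ in time $2^{\tilde O(\sqrt\ell)}$. This holds even for improper learning under the uniform distribution on a cube. For $\alpha=0$ we give a polynomial-time algorithm, which completes the classification. Finally, under the uniform distribution in the unit ball, we prove that statistical active learners need $d^{\Omega((1-\alpha)\log(1/a)+\alpha\log(1/\epsilon))}$ labels, even with subexponentially many unlabeled examples.

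**Keywords:** Active learning, Tsybakov low-noise condition, log-concave distributions, cryptographic hardness, statistical queries.

## 1 Introduction

Low-noise conditions (Mammen and Tsybakov, 1999) are the standard route to fast rates in classification. They require that a classifier which disagrees with the best one with probability $\Delta$ has excess error at least $a\Delta^{1/(1-\alpha)}$. Analyses of active learning commonly impose this only on the hypotheses that the learner considers (Balcan et al., 2007; Hanneke, 2011; Wang and Singh, 2016).

Under this form of the condition, with a linear Bayes classifier and an isotropic log-concave marginal on $\mathbb R^d$, Balcan and Long (2013, Theorem 15) reach excess error $\epsilon$ with $\tilde O(d\log(1/\epsilon))$ labels if $\alpha=0$, and with $\tilde O(d\epsilon^{-2\alpha})$ labels if $\alpha>0$. They point out that these algorithms, unlike their algorithms for noiseless data, are not known to run in time $\mathrm{poly}(d,1/\epsilon)$. In this work we determine, under standard cryptographic assumptions, when polynomial time is possible: for fixed $a\in(0,1)$ and $\alpha\in[0,1)$, it is possible exactly when $\alpha=0$.

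**Passive Learning.** Imposing the inequality on all classifiers turns it into a condition on the distribution of the pointwise noise rate (Boucheron et al., 2005). For $\alpha=0$ this is the Massart condition. Polynomial-time algorithms under isotropic log-concave distributions are now known for Massart noise (Awasthi et al., 2016; Diakonikolas et al., 2020a) and for every fixed $\alpha$ (Diakonikolas et al., 2021).

At the other extreme, one may assume only that the Bayes classifier is linear. In that model Diakonikolas et al. (2022a) proved a $d^{\Omega(\log(1/\epsilon))}$ lower bound for passive statistical query algorithms under the Gaussian distribution. This is the closest earlier result. The condition of Balcan and Long lies between the two models, and we know of no earlier superpolynomial lower bound for it.

Our main result, Theorem 5, rules out all polynomial-time algorithms when $\alpha>0$. It assumes that learning parity with noise (LPN) or learning with errors (LWE) cannot be solved in time $2^{\tilde O(\sqrt\ell)}$ in dimension $\ell$. For $\alpha=0$ it rules out time $\mathrm{poly}(d,1/\epsilon,1/a)$, which is achievable under Massart noise.

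**Active Learning.** Under Massart noise, efficient algorithms attain label complexity nearly linear in $d$ (Zhang and Li, 2021). For the condition of Balcan and Long with $\alpha=0$, we give a polynomial-time algorithm that keeps the logarithmic dependence on $1/\epsilon$, using $d^{C(a)}\,\tilde O(\log(1/\epsilon))$ labels (Theorem 9). In the statistical model of Balcan and Feldman (2013), we prove that the exponent of $d$ must be $\Omega(\log(1/a))$ (Theorem 8). This bound needs no complexity assumption and holds for the uniform distribution in the unit ball.

**Techniques.** Following Diakonikolas et al. (2022a), we hide a very unbalanced halfspace in a thin slab of a homogeneous one. Our structural result, Theorem 3, shows that a faint signal on a small piece of the decision boundary implies the Tsybakov inequality for *every* linear separator, once the slab is moved close enough to the origin.

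We then generate such a signal from noisy examples of an unknown sparse parity, while keeping the Bayes classifier linear. For this we cut off a corner of the cube, and write the required labeling rule as a mixture of products of mean-zero functions of single coordinates. A noisy parity can simulate each such product. Further related work is discussed in Appendix A.

## 2 Preliminaries and Notation

We describe a distribution on $\mathbb R^d\times\{\pm1\}$ by its marginal $D$ and its regression function $F(x)=\mathbb E[y\mid x]$. A vector $w\neq0$ is identified with the classifier $\mathrm{sign}(w\cdot x)$. We write $\theta(u,v)$ for the angle between two vectors and $\mathrm{err}(h)=\mathbb P[h(x)\ne y]$.

A unit vector $w^*$ is a Bayes classifier if $F(x)(w^*\cdot x)\ge0$ almost surely. In that case every classifier $h$ has
$$\mathrm{exc}(h):=\mathrm{err}(h)-\mathrm{err}(w^*)=\mathbb E\big[|F(x)|\,\mathbf 1\{h(x)\ne \mathrm{sign}(w^*\cdot x)\}\big].\tag{1}$$
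Let $\Delta(w)$ be the probability that $w$ and $w^*$ disagree.

**Definition 1** (Balcan and Long, 2013, Section 9). Let $a>0$ and $\alpha\in[0,1)$. A distribution satisfies $\mathsf T(a,\alpha)$ if it has a Bayes classifier $w^*$ and $\mathrm{exc}(w)\ge a\,\Delta(w)^{1/(1-\alpha)}$ for every unit vector $w$.

Taking $w=-w^*$ gives $\mathbb E|F|\ge a$. So $a=1$ is the noiseless case, and we assume $a<1$.

A learner must output, with probability $1-\delta$, a classifier of excess error at most $\epsilon$. In our lower bounds $\delta=1/10$, the learner knows $D$, and its output need not be linear. A bound on its running time also bounds the time needed to evaluate its output. We describe reductions with real arithmetic; polynomially many bits of precision make the resulting statistical error negligible.

The following facts are Lemmas 2 and 3 and Theorem 4 of Balcan and Long (2013), who build on Lovász and Vempala (2007). The upper bound in (b) follows by integrating (a) over a double wedge.

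**Lemma 2.** *There are absolute constants $c_0,C_0>0$ such that every isotropic log-concave distribution on $\mathbb R^d$, $d\ge2$, satisfies the following.*

*(a) One-dimensional marginals have density at most $1$, and at least $c_0$ on $[-1/9,1/9]$. Two-dimensional marginals have density at most $C_0e^{-c_0\|x\|}$.*

*(b) Unit vectors $u,v$ disagree with probability between $c_0\theta(u,v)$ and $C_0\theta(u,v)$.*

*(c) For each $c_1>0$ there is $L=L(c_1)\ge1$ such that, if $\theta(u,v)<\pi/2$, the probability that $u,v$ disagree and $|v\cdot x|\ge L\theta(u,v)$ is at most $c_1\theta(u,v)$.*

## 3 Noise in a Thin Band

In Sections 3–5 we put $d=n+1$ and write points as $(z,x)\in\mathbb R\times\mathbb R^n$. The marginal is either standard Gaussian or uniform on $[-1,1]^d$. The latter becomes isotropic after scaling by $\sqrt3$, which does not affect homogeneous separators. We write $w_0$ for the classifier $\mathrm{sign}(z)$.

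Given a scale $b>0$, put $t=z/b$. Our targets have the form $\mathrm{sign}(t-v\cdot x)$, that is, $w^*\propto(1,-bv)$.

**Theorem 3.** *Let $\|v\|\ge1$, and suppose that $F(z,x)(t-v\cdot x)\ge0$ everywhere. Let $\lambda,\mu,\gamma\in(0,1]$ and $B\ge1$, and let $A\subseteq\mathbb R^n$ have probability at least $\gamma$. Suppose that*

*(i) if $x\in A$ and $|t-v\cdot x|\le1/8$, then $|z|\le1$ and $|F(z,x)|\ge\lambda$;*

*(ii) if $|t|>B$, then $|F(z,x)|\ge\mu$.*

*Put $\rho=\lambda\gamma^2/80$. Then $\mathrm{exc}(w_0)\ge\rho b$. Moreover, $\mathsf T(a,\alpha)$ holds if $a<\mu$ and, for some $K\ge2B\mu/(\mu-a)$,*
$$a\,(Kb)^{\alpha/(1-\alpha)}\le\rho/K.\tag{2}$$

**Proof.** The density of $z$ is at most $1$ everywhere and at least $1/5$ on $[-1,1]$.

First let $w$ have a positive first coordinate, so that $w\propto(1,-b(v+u))$ for some $u$. It disagrees with $w^*$ when $t$ lies between $v\cdot x$ and $v\cdot x+u\cdot x$. Hence
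$$\Delta(w)\le b\,\mathbb E|u\cdot x|\le b\|u\|.$$
For $u\neq 0$, the density of $u\cdot x/\|u\|$ is at most $\sqrt3<2$ by Lemma 2(a). So, with probability at least $\gamma/2$, we have both $x\in A$ and $|u\cdot x|\ge\gamma\|u\|/8$. For each such $x$, the disagreement region contains an interval of values of $t$, of length $\min\{\gamma\|u\|,1\}/8$, to which (i) applies. By (1),
$$\mathrm{exc}(w)\ge\lambda\cdot\frac\gamma2\cdot\frac b5\cdot\frac{\min\{\gamma\|u\|,1\}}8\ge\rho b\min\{\|u\|,1\}.\tag{3}$$
Taking $u=-v$ gives $\mathrm{exc}(w_0)\ge\rho b$.

If the first coordinate of $w$ is not positive, follow a shortest arc on the sphere from $w^*$ to $w$. The disagreement region grows along this arc, and the arc passes through vectors of the previous kind with $\|u\|\ge1$. So $\mathrm{exc}(w)\ge\rho b$. Together with (3), this gives
$$\mathrm{exc}(w)\ge\rho\min\{\Delta(w),b\}\quad\text{for every } w.$$

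Write $\Delta=\Delta(w)$. If $\Delta\le Kb$, then $K\ge1$ and (2) give
$$\mathrm{exc}(w)\ge\rho\Delta/K\ge a\Delta^{1/(1-\alpha)}.$$
If $\Delta>Kb$, then (ii) gives
$$\mathrm{exc}(w)\ge\mu(\Delta-2Bb)\ge\mu(1-2B/K)\Delta\ge a\Delta\ge a\Delta^{1/(1-\alpha)}.\qquad\blacksquare$$

When $\alpha>0$, inequality (2) can be met for any $\rho$ by taking $b$ polynomially small in $\rho/K$. When $\alpha=0$, the scale $b$ drops out of (2). This is the source of the dichotomy.

## 4 Passive Learning

In this section we prove our main lower bound. It also applies to active learners, since one that runs in time $T$ can be simulated from $T$ labeled examples.

**Definition 4.** Let $q$ be prime and $s\in\mathbb Z_q^\ell$ a uniformly random secret. Each example consists of a fresh uniform vector $c\in\mathbb Z_q^\ell$ and a noisy copy of an element $r\in\mathbb Z_q$. The task is to distinguish the case $r=c\cdot s$ from the case in which $r$ is fresh and uniform.

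- In *LPN*, $q=2$ and $r$ is flipped with a constant probability $p\in(0,1/2)$.
- In *LWE*, $q\le\mathrm{poly}(\ell)$ and we see $r/q+e \bmod 1$, where $e\sim N(0,\sigma^2)$ and $\sigma=O(1)$.

The problem is *solved at cost $T$* if some algorithm running in time $T$ has advantage at least $1/T$.

The best known algorithm for LPN takes time $2^{O(\ell/\log\ell)}$ (Blum et al., 2003). LWE with, for example, $q\approx\ell^2$ and $\sigma=1/\ell$ is as hard as worst-case lattice problems under quantum reductions (Regev, 2009).

**Theorem 5.** *Let $D$ be uniform on $[-1,1]^d$, and fix $a,\alpha\in(0,1)$.*

*(1) If a learner under $\mathsf T(a,\alpha)$ runs in time $\mathrm{poly}(d,1/\epsilon)$, then LPN and LWE are both solved at cost $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$.*

*(2) The same conclusion holds if a learner works under $\mathsf T(a',0)$ for all $a'$, in time $\mathrm{poly}(d,1/\epsilon,1/a')$.*

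*(3) If LPN or LWE requires cost $2^{\ell/\mathrm{polylog}\,\ell}$, then every learner under $\mathsf T(a,\alpha)$ takes time at least $d^{\log(1/\epsilon)/(\log\log(1/\epsilon))^{O(1)}}$ along a sequence with $d\to\infty$ and $\epsilon\to0$.*

The reduction passes through the *sparse parity problem* with parameters $(n,k,\beta)$. Its examples are pairs $(\xi,\zeta)\in\{\pm1\}^n\times\{\pm1\}$ with $\xi$ uniform. In the null case, $\zeta$ is an independent fair sign. In the planted case, $\mathbb E[\zeta\mid\xi]=\beta\prod_{i\in S}\xi_i$ for a hidden, uniformly random set $S$ of size $k$.

The next lemma adapts the reductions of Micciancio (2018) and Gupte et al. (2022). Appendix B proves it in the form that we need.

**Lemma 6.** *For each problem in Definition 4 there is $\beta_0=\Omega(1)$ with the following property. Suppose that $\binom nk\ge4q^\ell$, and that sparse parity with parameters $(n,k,\beta_0^k)$ can be decided in time $T$ with advantage $1/2$. Then the problem is solved at cost $\mathrm{poly}(T,n,\ell)$.*

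The main step converts parity examples into examples that have a linear Bayes classifier.

**Lemma 7.** *Let $2\le k\le n$, $0<b\le1/k$ and $M\ge2$. Put $t=z/b$ and $I=[k-\frac12,k]$. There is a number*
$$\lambda\ge\frac{\beta\,2^{-k-1}}{1+\ln(2M+1)}$$
*and an efficient randomized map $(\xi,\zeta)\mapsto(z,x,y)$ with the following properties.*

*(a) In the null case, $(z,x)$ is uniform on the cube and the regression function is*
$$F_0=\begin{cases}\mathrm{sign}(t)&\text{if }|t|>k,\\ \lambda&\text{if }t\in I,\\ 0&\text{otherwise.}\end{cases}$$

*(b) In the planted case, let $v$ be the indicator vector of $S$. The output is within total variation distance $2/M$ of a distribution with uniform marginal and regression function $F_S$. Here $F_S=F_0$ for $t\notin I$, and $F_S\cdot\mathrm{sign}(t-v\cdot x)\ge\lambda/2$ for $t\in I$.*

**Proof.** We define a labeling rule, expand it into products, and then simulate the expansion.

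*The rule.* Call a coordinate *high* if it lies in $(1/2,1]$, and *low* otherwise. For a bounded function $f$ of several high coordinates, define its extension to arbitrary coordinates by
$$\bar f(x)=(-1/3)^{m}\,\mathbb E f(x').$$
Here $m$ is the number of low coordinates among the arguments, and $x'$ replaces each of them by an independent uniform high value. The map $f\mapsto\bar f$ is linear, and it sends $\prod_i f_i(x_i)$ to $\prod_i\bar f_i(x_i)$. A coordinate is high with probability $1/4$, so each $\bar f_i$ has mean zero.

Let $G(u)=\frac2\pi\arctan(M\sin u)$. For $t\in I$, define a function of the coordinates in $S$ by
$$f_t(x)=1-G\big((t-v\cdot x)/k\big)\in[0,2].$$
We claim that
$$(1-\bar f_t(x))\,\mathrm{sign}(t-v\cdot x)\ge1/2\qquad\text{whenever }|t-v\cdot x|\ge2k/M.\tag{4}$$
If some coordinate in $S$ is low, then $v\cdot x\le k-\frac12\le t$ and $\bar f_t(x)\le2/9$, which gives (4). Otherwise $1-\bar f_t(x)=G(u)$ with $u=(t-v\cdot x)/k$ and $2/M\le|u|\le1/2$. Then $G(u)$ has the sign of $u$, and $M|\sin u|\ge1$ gives $|G(u)|\ge1/2$.

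*The expansion.* Choose $r\in(0,1)$ with $2r/(1-r^2)=M$, and write $\mathbf i=\sqrt{-1}$. Taking imaginary parts in the power series of $\operatorname{artanh}(re^{\mathbf iu})$ gives
$$G(u)=\sum_{j\text{ odd}}g_j\sin(ju),\qquad g_j=\frac{4r^j}{\pi j},\qquad \sum_{j\text{ odd}}g_j=\frac2\pi\operatorname{arsinh}M\le\ln(2M+1).$$
Put $g_0=\omega_0=1$, and $\omega_j=\mathbf ie^{\mathbf ijt/k}$ for odd $j$. Let $\psi_j$ be the extension of the one-variable function $e^{-\mathbf ijx/k}$. Then $|\psi_j|\le1$, $\psi_j$ has mean zero, and
$$\bar f_t(x)=\sum_{j\in\{0,1,3,5,\dots\}}g_j\,\mathrm{Re}\Big(\omega_j\prod_{i\in S}\psi_j(x_i)\Big).\tag{5}$$
Set $\Gamma=\sum_jg_j$, including $j=0$, and $\lambda=\beta2^{-k-1}/\Gamma$.

*The simulation.* Draw $z$ uniformly. If $t\notin I$, draw $x$ uniformly and label it according to $F_0$. If $t\in I$, do the following.

1. Draw $j$ with probability $g_j/\Gamma$, and draw $\phi$ uniformly from $[0,2\pi)$.
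2. Let $p(u)=\mathrm{Re}(e^{-\mathbf i\phi}\psi_j(u))$. Independently for each $i\le n$, draw $x_i\in[-1,1]$ with density $\frac12(1+\xi_ip(x_i))$.
3. Draw $y\in\{\pm1\}$ with mean $\lambda-\frac12\zeta\,\mathrm{Re}(\omega_je^{\mathbf ik\phi})$.

These steps do not use $S$. The index $j$ can be drawn efficiently by rejection sampling on dyadic blocks.

Fix $t\in I$. Since $\xi$ is uniform, $x$ is uniform and independent of $(j,\phi)$. In the null case the conditional mean of $y$ given $x$ is $\lambda$, which proves (a).

In the planted case, condition on $(x,j,\phi)$. The signs $\xi_i$ are then independent with means $p(x_i)$, so $\zeta$ has conditional mean $\beta\prod_{i\in S}p(x_i)$. Expanding each real part as half the sum of a number and its conjugate, we find
$$\mathbb E_\phi\Big[e^{\mathbf ik\phi}\prod_{i\in S}p(x_i)\Big]=2^{-k}\prod_{i\in S}\psi_j(x_i).$$
Averaging over $\phi$ and $j$ and using (5),
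$$\mathbb E[y\mid z,x]=\lambda-\frac{\beta2^{-k}}{2\Gamma}\bar f_t(x)=\lambda(1-\bar f_t(x)).$$
Define $F_S$ by changing this to $\lambda\,\mathrm{sign}(t-v\cdot x)$ on the set where $t\in I$ and $|t-v\cdot x|<2k/M$. That set has probability at most $2kb/M\le2/M$. Now (4) proves (b). $\blacksquare$

**Proof of Theorem 5.** Given $\ell$, set
$$k=\big\lceil\sqrt{\ell\log_2q+2}\,\big\rceil,\qquad n=k2^k,\qquad M=2^{k^2},\qquad\beta=\beta_0^k.$$
Then $\binom nk\ge(n/k)^k\ge4q^\ell$, as Lemma 6 requires.

We first check the noise condition for $F_S$. Let $A$ be the set of $x$ with $x_i\in[1-\frac3{8k},1-\frac1{8k}]$ for all $i\in S$. It has probability $\gamma=(8k)^{-k}$. If $x\in A$ and $|t-v\cdot x|\le1/8$, then $t\in I$, and so $|z|\le kb\le1$. Also $|v\cdot x|\le k$ on the cube, so $F_S(z,x)(t-v\cdot x)\ge0$ everywhere. Theorem 3 therefore applies with $\lambda/2$ in place of $\lambda$, and with $\mu=1$ and $B=k$. It gives
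$$\rho=\lambda(8k)^{-2k}/160=2^{-\Theta(k\log k)}.$$

For parts (1) and (3), take $K=2k/(1-a)$ and $b=K^{-1}(\rho/K)^{(1-\alpha)/\alpha}$. For part (2), take $K=4k$, $b=1/k$ and $a'=\rho/K$. In both cases $b\le1/k$ and (2) holds, so $F_S$ satisfies the required noise condition. Put $\epsilon=\rho b/2$. Then
$$\mathrm{exc}(w_0)\ge2\epsilon,\qquad\log(1/\epsilon)=\Theta(k\log k),\qquad\log d=\Theta(k).$$

Let $T$ be the running time of the learner for these parameters, and suppose that $T\le M/200$. Run the learner for at most $T$ steps on examples produced by Lemma 7, obtaining $h$. Using $O(1/\epsilon^2)$ further examples, estimate $\mathrm{err}(w_0)-\mathrm{err}(h)$ to within $\epsilon/3$, with confidence $9/10$. Answer "planted" if the estimate is at least $\epsilon/2$.

In the null case $w_0$ is a Bayes classifier, so we answer "planted" with probability at most $1/10$.

In the planted case we use at most $M/100$ examples when $\ell$ is large. Their joint law is therefore within $1/50$ of that of a sample from $F_S$. Under $F_S$, a successful learner has $\mathrm{err}(w_0)-\mathrm{err}(h)\ge\epsilon$. So we answer "planted" with probability at least $1-\frac1{10}-\frac1{10}-\frac1{50}$.

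The advantage exceeds $1/2$, and Lemma 6 solves the original problem at cost $T^{O(1)}2^{O(k\log k)}$. In parts (1) and (2), $T=2^{O(k\log k)}\le M/200$, and this cost is $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$. In part (3), either $T>M/200$ or the assumed hardness applies. In both cases $T\ge2^{k^2/\mathrm{polylog}\,k}$, which is the stated bound. $\blacksquare$

The hard distributions in part (1) have very little noise. Their labels are deterministic outside a known band of probability $kb\le(2\epsilon)^{1-\alpha}$.

## 5 Active Learning

We now turn to label complexity under the uniform distribution in the unit ball.

An *active statistical query* (Balcan and Feldman, 2013) consists of a filter $\chi:\mathbb R^d\to[0,1]$, a function $\varphi:\mathbb R^d\times\{\pm1\}\to[-1,1]$, a filter tolerance $\tau_0$ and a query tolerance $\tau$. If $\mathbb E\chi\ge\tau_0$, the answer is within $\tau$ of $\mathbb E[\chi\varphi]/\mathbb E\chi$. Otherwise the answer is arbitrary. In this model a query corresponds to about $\tau^{-2}$ labels and $\tau_0^{-1}\tau^{-2}$ unlabeled examples.

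**Theorem 8.** *Let $D$ be uniform in the unit ball of $\mathbb R^{n+1}$, where $n$ exceeds an absolute constant. Let $0<\epsilon\le a\le1/8$ and $\alpha\in[0,1)$. Let $k$ be an integer with $1\le k\le n^{1/6}$ and*
$$a^{1-\alpha}\epsilon^\alpha\le e^{-50k}.$$
*Then no algorithm learns under $\mathsf T(a,\alpha)$ from at most $\exp(n^{1/6})$ active statistical queries with $\tau_0\ge\exp(-n^{1/6})$ and $\tau\ge10n^{-k/12}$.*

**Proof.** A radial bijection carries the standard Gaussian to $D$ and preserves all homogeneous separators, so we work with the Gaussian. Let $H_j$ be the orthonormal Hermite polynomials. We use two standard facts (O'Donnell, 2014).

- For unit vectors $u,v$, we have $\mathbb E[H_j(u\cdot x)H_j(v\cdot x)]=(u\cdot v)^j$.
- A polynomial $P$ of degree $j$ satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$. Taking $p=4$ and applying Hölder's inequality gives $\|P\|_2\le3^j\|P\|_1$.

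*The distributions.* By the last inequality and the Hahn–Banach theorem, there are functions $R_0,\dots,R_{k-1}$ on $\mathbb R$, bounded by $3^k$, with $\mathbb E[R_jH_i]=\mathbf 1\{i=j\}$ for $i<k$. Put $B=4\sqrt k$. For $t\ge B$, define
$$G_t(s)=-\mathbf 1\{s>t\}+\sum_{j<k}\mathbb E\big[\mathbf 1_{(t,\infty)}H_j\big]R_j(s).$$
Set $G_t(s)=-G_{-t}(-s)$ for $t\le-B$, and $G_t=0$ for $|t|<B$. Each $G_t$ is orthogonal to all polynomials of degree less than $k$.

By Cauchy–Schwarz, the sum over $j$ is at most $k3^ke^{-t^2/4}\le1/4$ in absolute value. Hence $\|G_t\|_2\le(1+k3^k)e^{-t^2/4}$ for $|t|\ge B$. With $t=z/b$, this yields
$$\|G_t\|_2\le1,\qquad \mathbb E_z\|G_t\|_2\le2b(1+k3^k)\int_B^\infty e^{-t^2/4}\,dt\le b.\tag{6}$$

For a unit vector $v$, let
$$F_0=\tfrac12\mathrm{sign}(t)\mathbf 1\{|t|\ge B\},\qquad F_v=F_0+G_t(v\cdot x).$$
When $|t|\ge B$, the function $F_v$ has the sign of $t-v\cdot x$ and absolute value in $[1/4,3/4]$.

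Take $K=4B$ and $b=\epsilon e^{50k}/K$. Since $\epsilon\le a^{1-\alpha}\epsilon^\alpha$, we have $Kb\le1$. Theorem 3 applies with $\lambda=\mu=1/4$, $A=\{B+1\le v\cdot x\le B+2\}$ and $\gamma=e^{-19k}$. Here
$$\rho/K=e^{-38k}/(5120\sqrt k)\ge4e^{-50k},$$
so the assumption on $k$ implies (2). Thus $F_v$ satisfies $\mathsf T(a,\alpha)$, and $\mathrm{exc}(w_0)\ge4\epsilon$.

*One query.* Let $\nu=n^{-1/3}$, $p=n^{1/6}$ and $N=\lceil2p\rceil$. Random sampling gives a set $V$ of at least $\exp(n^{1/3}/8)$ unit vectors whose pairwise inner products are at most $\nu$ in absolute value.

Take $W\subseteq V$ with $|W|\ge\nu^{-N}$, and let
$$\Psi=\frac1{|W|}\sum_{v\in W}\pm\, G_t(v\cdot x)$$
for arbitrary fixed signs. For fixed $z$, let $\Psi_j$ be the degree-$j$ Hermite component of $\Psi$ as a function of $x$. It vanishes for $j<k$, and otherwise
$$\|\Psi_j\|_2^2\le\mathbb E[G_tH_j]^2\,(\nu^j+1/|W|)\le2\,\mathbb E[G_tH_j]^2\,\nu^{\min\{j,N\}}.\tag{7}$$
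Consequently, for every $z$,
$$\Big\|\sum_{j<N}\Psi_j\Big\|_p\le\sqrt2\sum_{j\ge k}(p\nu)^{j/2}\le3n^{-k/12},\qquad\Big\|\sum_{j\ge N}\Psi_j\Big\|_2\le\sqrt2\,n^{-p/3}.$$

Let $|f|\le\chi$, where $m=\mathbb E\chi\ge e^{-p}$. Apply Hölder's inequality to the first part and Cauchy–Schwarz to the second. This gives
$$|\mathbb E[f\Psi]|\le3m^{1-1/p}n^{-k/12}+\sqrt{2m}\,n^{-p/3}\le10\,m\,n^{-k/12}.$$
Since $W$ and the signs were arbitrary, fewer than $\nu^{-N}$ vectors $v\in V$ have $|\mathbb E[fG_t(v\cdot x)]|>10mn^{-k/12}$.

Passing from $F_0$ to $F_v$ changes $\mathbb E[\chi\varphi]$ by $\mathbb E[fG_t(v\cdot x)]$, where $f=\frac12\chi\cdot(\varphi(\cdot,1)-\varphi(\cdot,-1))$. So the exact answer under $F_0$ is a valid answer under $F_v$ for all but $\nu^{-N}$ vectors $v$.

*The output.* Fix the learner's random bits and answer every query according to $F_0$. Let $h$ be its output, and put $f=(h-w_0)/2$. Since $fF_0\le0$, under $F_v$ we have
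$$\mathrm{err}(w_0)-\mathrm{err}(h)=\mathbb E[fF_v]\le\mathbb E[fG_t(v\cdot x)].$$
By (6) and (7), $|\mathbb E[f\Psi]|\le\sqrt2\,b\,n^{-k/6}<\epsilon$ for large $n$. As before, it follows that $\mathrm{exc}(h)\ge3\epsilon$ for all but $\nu^{-N}$ vectors $v$.

In total, at most $(e^p+1)\nu^{-N}=o(|V|)$ vectors are exceptional. Averaging over the random bits gives a vector $v$ on which the learner succeeds with probability $o(1)$. $\blacksquare$

## 6 The case $\alpha=0$

In this section we show that the assumption $\alpha>0$ in Theorem 5(1) is necessary. All constants here may depend on $a$.

**Theorem 9.** *For every $a\in(0,1)$ there are a constant $C$ and an active learner with the following guarantee. Let $d\ge2$ and $\epsilon,\delta<1/4$. The learner succeeds under $\mathsf T(a,0)$ for every isotropic log-concave marginal on $\mathbb R^d$. It runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ and requests at most $d^C\log(1/\epsilon)\log(\log(1/\epsilon)/\delta)$ labels.*

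We combine margin-based localization with the polynomial certificates of Diakonikolas et al. (2020b). When $\alpha=0$, a single polynomial serves as a certificate at every scale.

Let $c_1=ac_0/8$, and take $L=L(c_1)$ from Lemma 2(c). For a unit vector $w$ and a scale $r\in(0,\pi/2]$, put
$$z=w\cdot x/r,\qquad x^\perp=x-(w\cdot x)w,\qquad J=\{|z|\le L\}.$$
Lemma 2(a) gives $c_0r/8\le\mathbb P(J)\le2Lr$. For a constant $k$ chosen below, define
$$\Phi=(1,z,x^\perp)^{\otimes k},\qquad Q=\mathbb E[\,yz\,\Phi\Phi^{\mathsf T}\mid J\,].$$

**Lemma 10.** *There are constants $k$ and $\kappa\in(0,1)$ such that, if $\theta=\theta(w,w^*)$ satisfies $r/2\le\theta\le r$ and $\theta<\pi/2$, then $Q$ has an eigenvalue at most $-4\kappa$.*

**Proof.** Write $w^*=w\cos\theta-v\sin\theta$, where $v\perp w$ is a unit vector. Put
$$s=\frac{w^*\cdot x}{\sin\theta}=(r\cot\theta)z-v\cdot x.$$
The disagreement region of $w$ and $w^*$ is $E=\{zs<0\}$.

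The noise condition gives $\mathbb E[|F|\mathbf 1_E]\ge ac_0\theta\ge4c_1r$. By Lemma 2, the sets $E\setminus J$ and $\{|z|\le c_1/2\}$ each have probability at most $c_1r$. Since $Fz\le0$ on $E$,
$$\mathbb E[yz\mathbf 1_{E\cap J}]\le-c_1^2r.$$

Because $0<r\cot\theta\le2$, the density of $(z,s)$ on $[-L,L]\times\mathbb R$ is at most $rC_0e^{2c_0L}e^{-c_0|s|}$. The measure $e^{-c_0|s|}\,dz\,ds$ on this strip has an exponential moment, so polynomials are dense in its $L^2$ space. Moreover,
$$\|P^2-\mathbf 1_E\|_1\le\|P-\mathbf 1_E\|_2\,\|P+\mathbf 1_E\|_2.$$
Hence there is a polynomial $P(z,s)$, depending only on $a$, with $\mathbb E[|P^2-\mathbf 1_E|\,|z|\,\mathbf 1_J]\le c_1^2r/2$. It satisfies
$$\mathbb E[yzP^2\mid J]\le-c_1^2/(4L).$$

Let $k=\deg P$. The functions $1$, $z$ and $s$ are linear forms of norm at most $3$ in $(1,z,x^\perp)$. So $P=u\cdot\Phi$ for some $u$ whose norm is bounded by a constant. The lemma follows. $\blacksquare$

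Conditioned on $J$, each unit linear form in $x^\perp$ has density $O(e^{-c_0|\cdot|})$, by Lemma 2(a). Every fixed conditional moment of $\|(1,z,x^\perp)\|$ is therefore $\mathrm{poly}(d)$, uniformly in $w$ and $r$. Fix $R=\mathrm{poly}(d)$ with $R\ge1+\mathbb E[\|\Phi\|^2\|x^\perp\|\mid J]$, and put $\eta=\kappa/(2R^2)$ and $c_2=a^2/32$.

> **Algorithm 1.**
> 1. Estimate $\mathbb E[yx]$ to within $a^2/16$. Let $w$ be the direction of the estimate, and set $r=\pi/2$.
> 2. While $C_0r>\epsilon$, compute a symmetric estimate $\hat Q$ of $Q$, accurate to $\kappa$ in operator norm.
>    - If all eigenvalues of $\hat Q$ exceed $-2\kappa$, halve $r$.
>    - Otherwise, take a unit eigenvector $u$ with eigenvalue at most $-2\kappa$. Estimate $g=\mathbb E[(u\cdot\Phi)^2yx^\perp\mid J]$ to within $c_2\kappa/2$ by a vector $\hat g\perp w$. Replace $w$ by the direction of $w+\eta r\hat g$.
> 3. Output $w$.

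**Proof of Theorem 9.** Assume for now that all estimates are accurate. We show that $\theta=\theta(w,w^*)$ always satisfies $\theta\le r$ and $\cos\theta\ge c_2$.

We have $\mathbb E|F|\ge a$ and $\mathbb P[|w^*\cdot x|\le a/4]\le a/2$, so
$$w^*\cdot\mathbb E[yx]=\mathbb E[|F|\,|w^*\cdot x|]\ge a^2/8.$$
Isotropy gives $\|\mathbb E[yx]\|\le1$. The invariant therefore holds after Step 1. Lemma 10 shows that halving $r$ preserves it.

Consider an update of $w$, for which $u^{\mathsf T}Qu\le-\kappa$. Since $w^*$ is a Bayes classifier,
$$0\le\mathbb E[(u\cdot\Phi)^2y\,(w^*\cdot x)\mid J]=r\cos\theta\;u^{\mathsf T}Qu+w^*\cdot g.$$
Also $|w^*\cdot(\hat g-g)|\le(c_2\kappa/2)\sin\theta\le(\kappa r/2)\cos\theta$. Thus $w^*\cdot\hat g\ge(\kappa r/2)\cos\theta$. As $\|\hat g\|\le R$, the new angle $\theta'$ satisfies
$$\cos\theta'\ge\cos\theta\,\frac{1+\eta\kappa r^2/2}{\sqrt{1+\eta^2r^2R^2}}=\cos\theta\,\sqrt{1+\eta\kappa r^2/2}.$$
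So the update preserves the invariant as well.

The invariant implies $\ln(1/\cos\theta)\le r^2/(2c_2)$. Each scale therefore has $O(1/(c_2\eta\kappa))=\mathrm{poly}(d)$ updates, and there are $O(\log(1/\epsilon))$ scales. At termination, $\mathrm{exc}(w)\le\Delta(w)\le C_0r\le\epsilon$.

Every estimated coordinate has variance $\mathrm{poly}(d)$. Using medians of means on fresh examples, $\mathrm{poly}(d)\log(1/\delta')$ labels make an estimate accurate with probability $1-\delta'$. A union bound over all estimates gives the stated label complexity. Rejection sampling from $J$ multiplies the number of examples by $O(1/\epsilon)$. $\blacksquare$

## 7 Discussion and Open Questions

Restricting the Tsybakov inequality to linear separators preserves the fast statistical rates. For every $\alpha>0$, however, it makes the problem intractable under the assumptions of Theorem 5. Some complexity assumption is unavoidable here, since empirical risk minimization is efficient if $\mathrm P=\mathrm{NP}$.

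Our reduction uses the corners of the cube, and for the ball our lower bound covers only statistical algorithms. We have also not optimized the exponent $C(a)$ in Theorem 9. We leave open whether $C(a)=O(\log(1/a))$, which would match Theorem 8, can be achieved for all log-concave distributions.

## Appendix A. Additional Related Work

**Hardness by reduction.** Klivans and Kothari (2014) reduced sparse parity to agnostic learning of Gaussian halfspaces. Tiegel (2023), Diakonikolas et al. (2023), and Huang and Juba (2026) derive hardness of agnostic learning from LWE. In these constructions the Bayes classifier is not linear. Diakonikolas et al. (2022b) treat Massart noise, but with marginals that are not log-concave. Vardi (2026) derives hardness of learning juntas from subexponential LWE. The use of the leftover hash lemma in Lemma 6 goes back to Goldwasser et al. (2010), and we claim no novelty for that method.

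**Statistical queries and certificates.** Theorem 8 uses the hidden-direction method of Diakonikolas et al. (2017). The idea of matching the moments of an unbalanced halfspace is from Diakonikolas et al. (2022a). Our additions are the verification of $\mathsf T(a,\alpha)$ and the treatment of filters. The update in Algorithm 1 is analyzed like the modified Perceptron of Blum et al. (1998).

## Appendix B. Proof of Lemma 6

**From LPN to Gaussian noise.** We first reduce LPN to LWE with $q=2$ and constant $\sigma$. Let $\varphi_r$ be the density of $r/2+N(0,\sigma^2)$ modulo $1$. For a large enough constant $\sigma=\sigma(p)$, both functions
$$\frac{(1-p)\varphi_r-p\,\varphi_{1-r}}{1-2p},\qquad r\in\{0,1\},$$
are probability densities. On seeing a noisy bit, sample from the density that it indexes. If the underlying bit is $r$, the result has density exactly $\varphi_r$. It therefore suffices to treat LWE.

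**Four distributions.** Consider streams of vectors $(X_0,\dots,X_n)$ with $X_i=r_i/q+e_i\bmod1$. The errors are independent, with $e_0\sim N(0,2k\sigma^2)$ and $e_i\sim N(0,2\sigma^2)$ for $i\ge1$. The set $S$ and the secrets $s_0,\dots,s_n\in\mathbb Z_q^\ell$ are uniform and fixed for the whole stream. The vector $c\in\mathbb Z_q^\ell$ is fresh in each example. Define:

- $\mathcal H_0$: $r_1,\dots,r_n$ are fresh and uniform, and $r_0=\sum_{i\in S}r_i$.
- $\mathcal H_1$: $r_i=c\cdot s_i$ for $i\ge1$, and $r_0=\sum_{i\in S}r_i$.
- $\mathcal H_2$: $r_i=c\cdot s_i$ for all $i\ge0$.
- $\mathcal H_3$: $r_0,\dots,r_n$ are fresh and uniform.

Given such a vector, draw signs $\zeta,\xi_1,\dots,\xi_n$ independently, with means $\cos2\pi X_0,\dots,\cos2\pi X_n$. Under $\mathcal H_3$ these are independent fair signs.

Under $\mathcal H_0$, the vector $\xi$ is uniform. For $U\ne S$ we have $\mathbb E[\zeta\prod_{i\in U}\xi_i]=0$, by averaging over an $r_i$ with $i$ in exactly one of $U$ and $S$. For $U=S$ the expectation is $\beta_0^k$, where
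$$\beta_0=e^{-8\pi^2\sigma^2}\,\mathbb E_{r\in\mathbb Z_q}\big[e^{2\pi\mathbf ir/q}\cos(2\pi r/q)\big].$$
The last expectation is $1$ if $q=2$, and $1/2$ otherwise. Thus $\mathcal H_0$ and $\mathcal H_3$ yield the planted and null cases of sparse parity, and the assumed algorithm distinguishes them with advantage $1/2$.

**From $\mathcal H_0$ to $\mathcal H_1$.** Suppose we are given $Y_i=r_i/q+e_i'\bmod1$ for $i\ge1$, with independent $e_i'\sim N(0,\sigma^2)$. Choose $S$ once, draw independent $e_i''\sim N(0,\sigma^2)$, and output
$$X_i=Y_i+e_i'',\qquad X_0=\sum_{i\in S}(Y_i-e_i'')\pmod 1.$$
The variables $e_i'+e_i''$ and $e_i'-e_i''$ are independent, and each has law $N(0,2\sigma^2)$. So the output follows $\mathcal H_0$ if the $r_i$ are fresh, and $\mathcal H_1$ if $r_i=c\cdot s_i$.

Change the $r_i$ one index at a time. This gives $n$ steps. Each can be simulated from a single LWE instance, by generating the other secrets ourselves.

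**From $\mathcal H_1$ to $\mathcal H_2$.** The maps $S\mapsto\sum_{i\in S}s_i$ form a universal hash family. By the leftover hash lemma, $(s_1,\dots,s_n,\sum_{i\in S}s_i)$ is within total variation distance
$$\tfrac12\sqrt{q^\ell\Big/\tbinom nk}\le\tfrac14$$
of uniform. The two entire streams are therefore within distance $1/4$.

**From $\mathcal H_2$ to $\mathcal H_3$.** Changing one index at a time gives $n+1$ steps. Each can be simulated from a single LWE instance after adding Gaussian noise.

The $2n+1$ LWE steps together account for advantage at least $1/4$. Choosing one of them at random gives an LWE distinguisher with advantage at least $1/(8n+4)$ and running time $\mathrm{poly}(T,n,\ell)$. $\blacksquare$
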